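# Repairing Predictions for Unrelated-Machines Makespan Scheduling with the Optimal Search Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Baba, Bampis and Mitropoulos (2026) gave a learning-augmented algorithm for $R\|C_{\max}$ that uses a prediction of the heavy assignments. With $m$ machines and $n$ jobs, it recovers $K$ missed assignments at a search cost of $(mn)^K$. False positives either remain in the makespan bound or cost a further factor $mn$ each. We improve this result in three ways.

First, we obtain the same makespan bound at search cost $\min\{m,n\}^K(2/\varepsilon)^{O(K)}$, where $\varepsilon$ is the heaviness threshold. Second, at an additive loss of $\delta\,\mathrm{OPT}$, we delete $D$ wrong predictions at cost $(2/\delta)^{O(D)}$, so logarithmically many can be deleted in polynomial time. The exponent $K$ is optimal under SETH, and exponential dependence on $D$ is necessary under ETH. Third, if there are no false positives and $k$ assignments are missed, exponent $\sqrt\varepsilon\,k$ suffices for a $(3/2+3\sqrt\varepsilon)$-approximation.

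## 1 Introduction

In makespan minimization on unrelated machines, denoted $R\|C_{\max}$, job $j$ takes time $p_{ij}$ on machine $i$, and we seek an assignment whose largest machine load is as small as possible. Lenstra, Shmoys and Tardos [LST90] gave a polynomial-time 2-approximation. Azar, Panigrahi and Vardi [APV26] recently showed that no smaller constant is possible under the Almost-Exponential Time Hypothesis.

Predictions offer a way around this barrier. Call a machine–job pair *heavy* if its processing time exceeds $\varepsilon\mathrm{OPT}$. Baba, Bampis and Mitropoulos [BBM26] take a prediction of the heavy pairs of an optimal schedule. In time $(mn)^K\mathrm{poly}$, they compute a schedule of makespan at most
$$
\min\{\mathrm{OPT}+R^++\tau_K,\ 2\mathrm{OPT}\},\qquad \tau_K:=\max\{\varepsilon\mathrm{OPT},R_K^-\}. \tag{1}
$$
Here $R^+$ is the largest wrongly predicted load on a machine, and $R_K^-$ is the $(K+1)$-st largest size of a heavy assignment that the prediction misses. A variant of their algorithm can also delete or change predictions. Both versions try every possible correction, so each correction multiplies the running time by $mn$. Polynomial time therefore allows only a constant number of corrections.

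In this work, we determine how much of this search is necessary. We let the algorithm change $D$ predictions, provided that the *new* assignments lie on at most $K$ machines, and write $\Delta_{K,D}$ for the least error remaining after such a repair. Only $K$ enters the exponent of the instance size, and the base drops from $mn$ to
$$\mu:=\min\{m,n\}\le\sqrt{mn}.$$
Table 1 compares the bounds.

**Table 1.** All guarantees are also capped at $2\mathrm{OPT}$, and polynomial factors are omitted. The error measures are defined in Section 5.1. They satisfy $\Delta_{K,K}\le R^++\tau_K$ and $R_D^+\le R^+$.

| Algorithm | Makespan guarantee | Running time |
|---|---|---|
| [BBM26, Theorem 5.2] | $\mathrm{OPT}+R^++\tau_K$ | $(mn)^K$ |
| [BBM26, Theorem E.2] | $\mathrm{OPT}+\Delta_{D,D}$ | $(mn)^D$ |
| Theorem 5.3 | $(1+\delta)\mathrm{OPT}+\Delta_{K,D}$ | $\mu^K(2/\delta)^{O(D)}$ |
| Corollary 5.4 | $(1+\delta)\mathrm{OPT}+R_D^++\tau_K$ | $\mu^K(2/\delta)^{O(K+D)}$ |
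| Theorem 5.5 | $\mathrm{OPT}+R^++\tau_K$ | $\mu^K(2/\varepsilon)^{O(K)}$ |
| Theorem 6.1 | $(1+\delta)\mathrm{OPT}+R^++\frac12R_0^-+\left(1+\frac{k}{K+1}\right)\tau_k$ | $\mu^Kf(k,\delta)$ |

Our contributions are the following.

- **Deletions leave the exponent.** The dual solution of a linear program (LP) identifies a short list of predictions in which a constant fraction should be deleted. Branching on this list replaces $(mn)^D$ by $(2/\delta)^{O(D)}$ (Theorem 5.3).
- **Insertions become quadratically cheaper.** For fixed $K$ and $\varepsilon$, we obtain exactly (1) with a search of size $O(\mu^K)$ (Theorem 5.5).
- **Half of the false-negative error is cheaper still.** We reduce it by running the submodular greedy algorithm for many objectives at once (Theorem 6.1).
- **The first two results are tight.** The Strong Exponential Time Hypothesis (SETH) excludes exponent $(1-\eta)K$ for every $\eta>0$. The Exponential Time Hypothesis (ETH) excludes time $2^{o(D)}\mathrm{poly}$ (Theorems 7.1 and 7.3).

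All our algorithms are deterministic.

## 2 Related work

**Learning-augmented offline scheduling.** Our prediction model and basic error measures are those of [BBM26]. For restricted assignment, Xefteris [Xef26] repairs a predicted schedule by enumerating the machines that gain or lose jobs, and proves that exact repair is W[1]-hard. We share with that work the idea of enumerating machines instead of jobs. Our machines are unrelated, and we never enumerate those that only lose predicted jobs.

Schieber, Shachnai and Tamir [SST26] study error-free advice. Among other results, they obtain ratio $\sqrt3$ from the set of machines that process long jobs. Bampis et al. [BEF+26] show that exact scheduling remains hard with only a few prediction errors per machine.

**Searching for heavy assignments.** Exhaustive search over heavy pairs underlies the schemes of [LST90] and Mordechai [Mor15]. Bonifaci and Wiese [BW12] reserve slots for large jobs and let an LP fill them, in a setting with few machine types. We use such slots together with the rounding of Shmoys and Tardos [ST93].

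**Parameterized algorithms and lower bounds.** Our reduction to $\mu$ machines is a crown reduction [CFJ04]. Our branching rule is analogous to degree-proportional sampling for feedback vertex set [BBG00], with dual prices in place of degrees. Section 6 builds on the greedy analysis of Fisher, Nemhauser and Wolsey [FNW78]. Guessing discretized marginal values is a familiar device in submodular maximization; see [NVZ25] for the parameterized problem with one objective. The gap in our SETH reduction comes from the distributed-PCP method [ARW17, Rub18], in the multiparty form of Karthik, Laekhanukit and Manurangsi [KLM19].

## 3 Problem setup

**Problem definition.** The input consists of positive integers $p_{ij}$ for $i\in[m]$ and $j\in[n]$. We call $p_{ij}$ the *size* of the pair $(i,j)$. A schedule $\sigma:[n]\to[m]$ has makespan $C_{\max}(\sigma)=\max_i\sum_{j:\sigma(j)=i}p_{ij}$. We fix an arbitrary optimal schedule $\sigma^\star$, of makespan $\mathrm{OPT}$.

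Let $\Lambda=\{0\}\cup\{p_{ij}:i\in[m],j\in[n]\}$. We write $\mathrm{poly}$ for a polynomial in the encoding length whose degree is an absolute constant.

**Prediction model.** The prediction is a partial assignment $\widehat\phi:[n]\to[m]\cup\{\bot\}$. We identify a partial assignment with its set of pairs. Given $\varepsilon\in(0,1)$, a pair is *heavy* if its size exceeds $\varepsilon\mathrm{OPT}$, and *short* otherwise. Let $\phi$ consist of the heavy pairs of $\widehat\phi$.

## 4 Algorithm

The algorithm does not fix any job to its predicted machine. Instead, it turns each predicted pair into a reservation. A *slot* $s$ has a machine $i_s$ and a size $q_s$, and it may hold one job $j$ with $p_{i_sj}\le q_s$. For a collection $Q$ of slots, let $q_i(Q)$ be the total size of those on machine $i$. The inner layer deletes slots, and the outer layer inserts them.

### 4.1 Inner layer: dual-guided deletion

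Fix a set $J$ of jobs, a set $M$ of machines, a threshold $\tau$, and a number $\gamma\in(0,1)$ with $1/\gamma$ integral. The procedure $\mathrm{Prune}(Q,d)$ receives a collection $Q$ of slots on $M$ and a deletion budget $d$.

**Step 1: Solve the slot LP.** There is a variable $x_{ij}\ge0$ for each pair with $p_{ij}\le\tau$, and a variable $y_{sj}\ge0$ whenever job $j$ fits in slot $s$:
$$
\begin{aligned}
\text{minimize}\quad&L\\
\text{subject to}\quad&\textstyle\sum_i x_{ij}+\sum_s y_{sj}=1&&(j\in J),\\
&\textstyle\sum_j y_{sj}\le1&&(s\in Q),\\
&\textstyle q_i(Q)+\sum_jp_{ij}x_{ij}\le L&&(i\in M).
\end{aligned} \tag{2}
$$
Every slot is charged in full, even if it is empty. Let $V(Q)$ be the optimum. If the LP is infeasible, set $V(Q)=\infty$ and return.

**Step 2: Round the solution.** Apply Lemma 5.1 below, and record the resulting schedule.

**Step 3: Branch on the most expensive slots.** Let $(\lambda_i)_{i\in M}$ be optimal dual multipliers of the load constraints. Sort the slots by nonincreasing *price* $w_s=\lambda_{i_s}q_s$. For each $t\in[d]$, and each set $W$ of $t$ slots among the first $\min\{|Q|,t/\gamma\}$, call $\mathrm{Prune}(Q\setminus W,d-t)$.

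### 4.2 Outer layer: inserting slots on few machines

The outer layer receives $\widehat\phi$, budgets $K$ and $D$, and an accuracy $\delta\in(0,1)$. We may assume $K\le D\le n$.

**Step 1: Compute a baseline.** Compute a 2-approximate schedule [LST90], and let $B$ be its makespan. Thus $\mathrm{OPT}\le B\le2\mathrm{OPT}$. Set $\gamma=1/\lceil5/\delta\rceil$. Perform Steps 2–4 for every triple $(\theta,\tau,\rho)\in\Lambda^3$.

**Step 2: Reduce to at most $\mu$ machines.** In the bipartite graph of pairs of size at most $\rho$, compute a maximum matching and a minimum vertex cover. Let $J_1$ be the jobs and $M$ the machines in the cover.

By König's theorem, every cover vertex is matched, and every matching edge has exactly one endpoint in the cover. Hence $|M|\le\mu$, and $J_1$ is matched to distinct machines outside $M$. Assign $J_1$ to these machines, and put $J=[n]\setminus J_1$. The covering property gives
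$$
j\in J\text{ and }p_{ij}\le\rho\quad\Longrightarrow\quad i\in M. \tag{3}
$$
If $J$ is empty, record this schedule and go to the next triple.

**Step 3: Create the slots.** For each pair $(i,j)\in\widehat\phi$ with $i\in M$ and $p_{ij}>\theta$, create a slot of size $p_{ij}$ on $i$. Then enumerate all *insertion patterns*. A pattern consists of:

- at most $K$ machines of $M$;
- a positive integer $d_i$ for each of them, with $\sum_i d_i\le D$;
- a multiset of $d_i$ new slots on each such machine $i$, whose sizes are multiples of $\gamma B/d_i$ in $(0,B]$.

**Step 4: Run the inner layer.** For each pattern, let $Q$ contain the predicted slots and the new slots, and call $\mathrm{Prune}(Q,D)$. Extend every recorded schedule by the assignment of $J_1$.

**Step 5: Select the output.** Return a schedule of least makespan among the baseline and the recorded schedules.

## 5 Analysis

### 5.1 Prediction error measures

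Let $\psi$ be a partial assignment consisting of heavy pairs. It *misses* job $j$ if $\psi(j)=\bot$ and $(\sigma^\star(j),j)$ is heavy. Following [BBM26], let $R_K^-(\psi)$ be the $(K+1)$-st largest value $p_{\sigma^\star(j)j}$ among the missed jobs, or zero if at most $K$ jobs are missed. Also let
$$
R^+(\psi)=\max_i\sum_{j:\ \psi(j)=i\ne\sigma^\star(j)}p_{ij}.
$$
We omit the argument when $\psi=\phi$.

We call $\psi$ a *$(K,D)$-repair* if it differs from $\phi$ on at most $D$ jobs and the pairs of $\psi\setminus\phi$ lie on at most $K$ machines. Define
$$
\Delta_{K,D}=\min_{\psi\text{ a }(K,D)\text{-repair}}\Big[R^+(\psi)+\max\{\varepsilon\mathrm{OPT},R_0^-(\psi)\}\Big].
$$
Inserting the $K$ largest missed jobs according to $\sigma^\star$ shows that $\Delta_{K,K}\le R^++\tau_K$. The quantity $\Delta_{D,D}$ is the error after $D$ edits in [BBM26, Appendix E].

Finally, a pair of $\phi$ is *spurious* if its job uses a short pair in $\sigma^\star$. Let $R_D^+$ be the least value of $R^+$ obtainable by deleting at most $D$ spurious pairs.

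### 5.2 Guarantees for the inner layer

We need the Shmoys–Tardos rounding [ST93] in a form that shows where its error arises.

**Lemma 5.1 (Rounding).** *Let $(x,y)$ satisfy the first two constraints of (2), and put $\nu_i(t)=\sum_{j:p_{ij}>t}x_{ij}$. In polynomial time we can schedule $J$ so that jobs outside slots use pairs of size at most $\tau$, and machine $i$ has load at most*
$$
q_i(Q)+\sum_jp_{ij}x_{ij}+\int_0^\tau\big(\lceil\nu_i(t)\rceil-\nu_i(t)\big)\,dt. \tag{4}
$$
*In particular, the last term is at most $\tau$.*

*Proof.* For each machine $i$, pour the amounts $x_{ij}$ into consecutive bins of capacity one, in nonincreasing order of $p_{ij}$. Together with $y$, this gives a fractional matching of all jobs into bins and slots. Its support contains an integral matching of all jobs, which we use as the schedule.

The jobs in slots contribute at most $q_i(Q)$ to machine $i$. Jobs of size greater than $t$ occur only in the first $\lceil\nu_i(t)\rceil$ bins of $i$. Hence the jobs in bins contribute at most $\int_0^\tau\lceil\nu_i(t)\rceil\,dt$. Since $\int_0^\tau\nu_i(t)\,dt=\sum_jp_{ij}x_{ij}$, we obtain (4). ∎

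**Theorem 5.2 (Inner-layer guarantee).** *For every $U\subseteq Q$ with $|U|\le d$ and $V(Q\setminus U)<\infty$, the call $\mathrm{Prune}(Q,d)$ records a schedule of $J$ with makespan at most*
$$
\frac{V(Q\setminus U)}{1-\gamma}+\tau.
$$
*Its running time is $(3e/\gamma)^d\,\mathrm{poly}$.*

*Proof.* We use induction on $|U|$. A solution for $Q\setminus U$ extends by zeros to a solution for $Q$, possibly with larger $L$. So $V(Q)$ is finite. If $V(Q\setminus U)\ge(1-\gamma)V(Q)$, the schedule of Step 2 suffices. This case includes $U=\emptyset$.

Suppose now that $V(Q\setminus U)<(1-\gamma)V(Q)$. By LP duality, $\lambda\ge0$, $\sum_i\lambda_i=1$, and
$$
V(Q)=w(Q)+\min_{(x,y)}\sum_i\lambda_i\sum_jp_{ij}x_{ij}. \tag{5}
$$
Here $w(\cdot)$ denotes total price, and the minimum is over nonnegative solutions of the first two constraints of (2). In particular, $w(Q)\le V(Q)$.

Substituting an optimal solution for $Q\setminus U$ into (5) gives
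$$
V(Q)\le w(U)+\sum_i\lambda_i\Big(q_i(Q\setminus U)+\sum_jp_{ij}x_{ij}\Big)\le w(U)+V(Q\setminus U).
$$
Therefore $w(U)>\gamma V(Q)\ge\gamma w(Q)$.

Number the slots in sorted order, and set $w_{|Q|+1}=0$. Then
$$
0<w(U)-\gamma w(Q)=\sum_{\ell=1}^{|Q|}(w_\ell-w_{\ell+1})\big(|U\cap[\ell]|-\gamma\ell\big).
$$
So for some $\ell$, the set $W=U\cap[\ell]$ has size $t>\gamma\ell$. We have $1\le t\le d$ and $\ell<t/\gamma$, so Step 3 calls $\mathrm{Prune}(Q\setminus W,d-t)$. The induction hypothesis, applied to this call and to $U\setminus W$, proves the makespan bound.

For the running time, let $z=e/\gamma$. Step 3 tries at most $\binom{t/\gamma}{t}\le z^t$ sets of size $t$. There is one call when $d=0$. For $d\ge1$, induction bounds the number of calls by
$$
1+\sum_{t=1}^d z^t(3z)^{d-t}\le1+\tfrac12(3z)^d\le(3z)^d.\qquad∎
$$

**Interpretation.** If deleting $U$ would lower the LP value noticeably, then $U$ carries a noticeable share of the total price. It must then be dense in some prefix of the sorted list. The cost of searching that prefix does not depend on the number of predictions.

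### 5.3 Guarantees for the outer layer

**Theorem 5.3 (Outer-layer guarantee).** *For all integers $K,D\ge0$ and all $\varepsilon,\delta\in(0,1)$, the algorithm returns a schedule $S$ with*
$$
C_{\max}(S)\le\min\{(1+\delta)\mathrm{OPT}+\Delta_{K,D},\ 2\mathrm{OPT}\}.
$$
*Its running time is $\mu^K(2/\delta)^{O(D)}\,\mathrm{poly}$.*

*Proof.* The baseline gives the bound $2\mathrm{OPT}$. Let $\psi$ attain $\Delta_{K,D}$, and put $C=\mathrm{OPT}+R^+(\psi)$. If $C\ge B$, the baseline also gives the other bound, so assume $C<B$.

Let $\sigma$ follow $\psi$ on its domain and $\sigma^\star$ elsewhere. Then $C_{\max}(\sigma)\le C$. Consider the iteration in which:

- $\theta$ is the largest element of $\Lambda$ not exceeding $\varepsilon\mathrm{OPT}$;
- $\tau$ is the largest size of a pair of $\sigma\setminus\psi$, or zero if there is none;
- $\rho$ is the largest size of a pair of $\sigma$.

The predicted slots then correspond exactly to the pairs of $\phi$ on $M$. Also $\tau\le\max\{\varepsilon\mathrm{OPT},R_0^-(\psi)\}$. Machines outside $M$ receive load at most $\rho\le C$, and (3) shows that $\sigma$ maps $J$ into $M$.

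For $i\in M$, let $d_i$ be the number of pairs of $\psi\setminus\phi$ on $i$. When $d_i>0$, round their sizes up to multiples of $\gamma B/d_i$. The rounded sizes are at most $B$, so they form an insertion pattern. The rounding adds at most $\gamma B$ on each machine.

Let $Q$ be the slot collection for this pattern, and let $U$ consist of the slots that come from $\phi\setminus\psi$. Then $|U|\le D$, and $Q\setminus U$ has exactly one slot for each pair of $\psi$ on $M$. Put each job of $J\cap\operatorname{dom}\psi$ in its own slot, and set $x_{\sigma(j)j}=1$ for the other jobs of $J$. This solution shows that
$$V(Q\setminus U)\le C+\gamma B.$$

We have $C+B\le4\mathrm{OPT}$ and $\gamma\le\delta/5$. Theorem 5.2 therefore yields makespan at most
$$
\frac{C+\gamma B}{1-\gamma}+\tau
=C+\tau+\frac{\gamma(C+B)}{1-\gamma}
\le\mathrm{OPT}+\Delta_{K,D}+\delta\,\mathrm{OPT}.
$$

It remains to count patterns. There are at most $(K+1)\mu^K$ choices of machines and at most $2^D$ choices of the numbers $d_i$. The slots on machine $i$ can be chosen in at most $\binom{d_i/\gamma+d_i}{d_i}\le(2e/\gamma)^{d_i}$ ways. Thus there are at most $(K+1)\mu^K(4e/\gamma)^D$ patterns. Each costs $(3e/\gamma)^D\mathrm{poly}$ time, and there are polynomially many triples $(\theta,\tau,\rho)$. ∎

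**Interpretation.** The exponent counts machines that need new slots. For fixed $\varepsilon$ and $\delta$, exponent $K$ thus recovers *all* missed jobs on $K$ machines, since there are at most $K/\varepsilon$ of them. The algorithm does not use $\varepsilon$, so its guarantee holds for every $\varepsilon$ simultaneously.

**Corollary 5.4 (False-positive removal).** *In time $\mu^K(2/\delta)^{O(K+D)}\mathrm{poly}$ we can find a schedule of makespan at most*
$$
\min\{(1+\delta)\mathrm{OPT}+R_D^++\tau_K,\ 2\mathrm{OPT}\}.
$$
*For fixed $K$ and $\delta$, this time is polynomial when $D=O(\log(mn))$.*

*Proof.* Delete the spurious pairs that define $R_D^+$. This creates no missed job. Then insert the $K$ largest missed jobs according to $\sigma^\star$. The result is a $(K,K+D)$-repair with error $R_D^++\tau_K$, so Theorem 5.3 applies. ∎

**Interpretation.** Suppose that the prediction is correct except for $D$ spurious pairs of size $\mathrm{OPT}$. Then (1) equals $2\mathrm{OPT}$ for every $K$, and the editable bound of [BBM26] needs time $(mn)^D$ to fall below $2\mathrm{OPT}$. Corollary 5.4 gives ratio $1+\varepsilon+\delta$ in time $(2/\delta)^{O(D)}\mathrm{poly}$.

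When only insertions are wanted, the loss $\delta\,\mathrm{OPT}$ can be removed.

**Theorem 5.5 (Lossless speedup).** *A schedule satisfying (1) can be found in time $\mu^K(2/\varepsilon)^{O(K)}\mathrm{poly}$.*

*Proof.* Let $g=\lceil4/\varepsilon\rceil$. Run the outer layer with $D=K$ and $\gamma=1/g^2$, replacing the call to $\mathrm{Prune}$ by the following procedure.

Split $(\varepsilon B/4,\varepsilon B/2]$ into $g$ equal intervals of the form $(u,u']$. Each has length at least $\gamma B$. For every machine $i$ of the pattern, guess one interval $(u,u']$ and an integer $c\in\{0,\dots,g-1\}$. Add the linear constraints $\nu_i(u)=\nu_i(u')=c$ to (2), and relax the load bound of $i$ to $L+\gamma B$. Solve this LP and apply Lemma 5.1. The guesses multiply the number of patterns by at most $g^{2K}$, which gives the stated time.

Let $\psi$ extend $\phi$ by the $K$ largest missed jobs, placed as in $\sigma^\star$. Take $C=\mathrm{OPT}+R^+$, the iteration, the pattern and the integral LP solution from the proof of Theorem 5.3. As there, we may assume $C<B$.

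In that solution the jobs outside slots follow $\sigma^\star$. Hence fewer than $g$ of them on any machine have size above $\varepsilon B/4$, and some interval contains none of their sizes. For the corresponding guesses, the solution is feasible with $L=C$.

After rounding, a machine outside the pattern has load at most $C+\tau\le C+\tau_K$. On a pattern machine, $\nu_i$ is nonincreasing, so it equals the integer $c$ throughout $[u,u']$. The integrand in (4) therefore vanishes on $[u,u']$, as well as beyond $\tau$. Since $u'\le\varepsilon\mathrm{OPT}\le\tau_K$ and $\tau\le\tau_K$, the integral is at most $\tau_K-\gamma B$. The load is at most $(C+\gamma B)+(\tau_K-\gamma B)=C+\tau_K$. ∎

## 6 A variant that halves the false-negative error

We next treat $k$ missed jobs with an exponent $K$ that may be much smaller than $k$.

**Theorem 6.1 (Partial recovery).** *For all integers $k\ge1$ and $0\le K\le k$, and all $\delta\in(0,1)$, we can find a schedule of makespan at most*
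$$
\min\Big\{(1+\delta)\mathrm{OPT}+R^++\tfrac12R_0^-+\Big(1+\frac{k}{K+1}\Big)\tau_k,\ 2\mathrm{OPT}\Big\}
$$
*in time $\mu^Kf(k,\delta)\,\mathrm{poly}$, for a computable function $f$.*

We first handle the case in which the missed jobs are known but their machines are not. To *guess* means to try every possibility and keep the best result. A run is abandoned if one of its steps cannot be carried out.

**Lemma 6.2 (Simultaneous greedy).** *Suppose we are given disjoint job sets $H$ and $J$ with $|H|\le k$, capacities $c_i$, thresholds $r$ and $\tau$, and an integer $N>2k$. Suppose that some assignment $o$ of $H\cup J$ respects the capacities, uses sizes at most $r$ for $H$, and uses sizes at most $\tau$ for $J$. Then in time $f_0(k,N)\,\mathrm{poly}$, for a computable $f_0$, we can find an assignment with loads at most*
$$c_i+\Big(\frac12+\frac kN\Big)r+\tau.$$

*Proof.* For $\lambda\in\mathbb R_{\ge0}^m$, define
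$$
h(\lambda)=\sum_ic_i\lambda_i-\sum_{j\in J}\min_{i:\,p_{ij}\le\tau}\lambda_ip_{ij}.
$$
Let $O=\{(o(j),j):j\in H\}$. Weighting the capacity constraints of $o$ by $\lambda$ gives
$$
h(\lambda)\ge\sum_{(i,j)\in O}\lambda_ip_{ij}\ge0. \tag{6}
$$
Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. At $\lambda\wedge\lambda'$, the minimum belonging to job $j$ equals the smaller of its values at $\lambda$ and $\lambda'$. At $\lambda\vee\lambda'$, it is at least the larger. Hence
$$
h(\lambda\vee\lambda')+h(\lambda\wedge\lambda')\le h(\lambda)+h(\lambda'). \tag{7}
$$

*The objectives.* Let $E$ be the set of pairs $(i,j)$ with $j\in H$ and $p_{ij}\le r$. Let $\mathcal G$ be the set of vectors $a\in(\frac1N\mathbb Z_{\ge0})^H$ with $\|a\|_1\le1$. For $a\in\mathcal G$ and $A\subseteq E$, define
$$
F_a(A)=\min\Big\{1,\ \min\{h(\lambda):\lambda\ge0,\ \lambda_ip_{ij}\ge a_j\text{ for all }(i,j)\in A\}\Big\}.
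$$
The inner problem is a feasible LP, bounded below by (6). Its optimum is thus attained and computable in polynomial time.

If $\lambda$ and $\lambda'$ are feasible for $A$ and $A'$, then $\lambda\vee\lambda'$ is feasible for $A\cup A'$, and $\lambda\wedge\lambda'$ is feasible for $A\cap A'$. By (7), the inner minimum is submodular in $A$. It is also monotone, and truncation at 1 preserves these two properties. Finally, (6) gives $F_a(\emptyset)=0$ and $F_a(O)\ge\|a\|_1$.

*The greedy pass.* Start with $A_0=\emptyset$, and process the jobs $j_1,j_2,\dots$ of $H$. At step $t$, the *signature* of a pair $e=(i,j_t)\in E$ is the vector
$$\big(\lfloor NF_a(A_{t-1}+e)\rfloor\big)_{a\in\mathcal G}.$$
Guess the signature of $o_t=(o(j_t),j_t)$. There are two cases.

- If more than $k$ pairs have this signature, choose one whose machine does not occur in $A_{t-1}$, and add it to form $A_t$.
- Otherwise, guess $o_t$ among these pairs and fix it permanently. Subtract its size from the capacity of its machine, remove $j_t$ from $H$, and restart with the updated objectives. The hypothesis of the lemma still holds.

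There are at most $k$ restarts and at most $(N+1)^{|\mathcal G|}$ signatures. The number of guess sequences is therefore bounded in terms of $k$ and $N$.

Let $A$ be the result of the final pass under correct guesses. It places the remaining jobs of $H$ on distinct machines. For every $a\in\mathcal G$, equality of signatures and submodularity give
$$
\begin{aligned}
F_a(A)&\ge\sum_t\big[F_a(A_{t-1}+o_t)-F_a(A_{t-1})\big]-k/N\\
&\ge F_a(A\cup O)-F_a(A)-k/N.
\end{aligned}
$$
Thus $2F_a(A)\ge\|a\|_1-k/N$.

*Completing the schedule.* Put $\alpha=1/2-k/N$. Let $b_i\le r$ be the size that $A$ places on machine $i$, or zero if it places nothing there. We claim that
$$h(\lambda)\ge\alpha\sum_ib_i\lambda_i\qquad\text{for all }\lambda\ge0. \tag{8}$$
If the sum is zero, this follows from (6). Otherwise, by homogeneity, scale $\lambda$ so that the sum is one. For $(i,j)\in A$, set $a_j=\lfloor N\lambda_ip_{ij}\rfloor/N$. Then $a\in\mathcal G$ and $\|a\|_1\ge1-k/N$. Since $\lambda$ is feasible in the definition of $F_a(A)$, we get $h(\lambda)\ge F_a(A)\ge\alpha$.

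By Farkas' lemma, (8) says that $J$ has a fractional assignment to pairs of size at most $\tau$ with loads at most $c_i-\alpha b_i$. Round it by Lemma 5.1, with no slots, and add $A$. The loads are at most $c_i+(1-\alpha)r+\tau$. Restoring the permanently fixed jobs and their capacities preserves this bound. ∎

*Proof of Theorem 6.1.* Keep the baseline as a candidate. Let $C=\mathrm{OPT}+R^+$; as before, we may assume $C<B$. Put $N=\lceil6k/\delta\rceil$. Guess three elements of $\Lambda$: the threshold $\theta$ that identifies $\phi$, the value $r=R_0^-$, and the largest $\tau\in\Lambda$ with $\tau\le\tau_k$. Note that $r,\tau\le B$.

Fix the pairs of $\phi$. Among the other jobs, let $H^\star$ contain those whose size in $\sigma^\star$ exceeds $\tau$. There are at most $k$ of them, and their sizes in $\sigma^\star$ are at most $r$.

Call a job outside $\operatorname{dom}\phi$ *flexible* if it has a pair of size at most $\tau$. Every inflexible job belongs to $H^\star$. The flexible jobs can be scheduled on such pairs with makespan at most $\mathrm{OPT}+k\tau$. Solving (2) without slots and rounding therefore gives a schedule $\pi$ of the flexible jobs, on pairs of size at most $\tau$, with makespan at most $(k+2)B$.

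The schedule $\pi$ uses at most $\mu$ machines. Guess the set $X$ of the $K$ used machines that hold the most jobs of $H^\star$, taking all used machines if there are fewer. Every machine outside $X$ holds at most $k/(K+1)$ jobs of $H^\star$.

Under $\pi$, each machine of $X$ holds at most $(k+2)N$ jobs of size above $B/N$. Guess which of these belong to $H^\star$. Together with the choice of $X$, this gives at most $\mu^K2^{K(k+2)N}$ possibilities. Let $H\subseteq H^\star$ consist of the guessed jobs and the inflexible jobs. Let $J$ contain the other jobs outside $\operatorname{dom}\phi$.

Let $o$ follow $\pi$ on $H^\star\setminus H$, and $\sigma^\star$ on the rest of $H\cup J$. The jobs that follow $\pi$ add at most $kB/N$ to a machine of $X$, and at most $k\tau/(K+1)$ to any other machine. So $o$ and $\phi$ together have makespan at most
$$
T_0:=C+\frac{kB}{N}+\frac{k\tau}{K+1}\le(k+2)B.
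$$
Guess the least multiple $T$ of $B/N$ with $T\ge T_0$. Apply Lemma 6.2 with $c_i$ equal to $T$ minus the load of $\phi$ on machine $i$. The resulting makespan is at most
$$
C+\frac r2+\Big(1+\frac k{K+1}\Big)\tau+\frac{(2k+1)B}{N}.
$$
The last term is at most $\delta\,\mathrm{OPT}$. ∎

**Corollary 6.3 (Ratio close to 3/2).** *If $R^+=0$ and at most $k$ jobs are missed, then a $(3/2+3\sqrt\varepsilon)$-approximation can be found in time $\mu^{\lfloor\sqrt\varepsilon k\rfloor}f(k,\sqrt\varepsilon)\,\mathrm{poly}$.*

*Proof.* Here $\tau_k=\varepsilon\mathrm{OPT}$ and $R_0^-\le\mathrm{OPT}$. Apply Theorem 6.1 with $\delta=\sqrt\varepsilon$ and $K=\lfloor\sqrt\varepsilon k\rfloor$. ∎

**Interpretation.** If $k$ jobs of size $\mathrm{OPT}$ are missed, then (1) equals $2\mathrm{OPT}$ for every exponent below $k$. For small $\varepsilon$, Corollary 6.3 comes close to $3/2$ with a small fraction of that exponent.

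## 7 Lower bounds

### 7.1 The exponent of the insertion search

Suppose that the prediction is empty and $\sigma^\star$ has at most $K$ heavy pairs. Then (1) equals $(1+\varepsilon)\mathrm{OPT}$. The next theorem therefore shows that the exponent in Theorems 5.3 and 5.5 is optimal.

**Theorem 7.1 (Optimality in $K$).** *Assume SETH. Let $\eta\in(0,1)$, and let $f$ be any function. No algorithm with running time $f(K,\varepsilon)\mu^{(1-\eta)K}\mathrm{poly}$ finds a $(1+2\varepsilon)$-approximation, for all $K$ and $\varepsilon$, on all instances that have an optimal schedule with at most $K$ heavy pairs.*

Given $K$ lists of binary vectors, a *transversal* chooses one vector from each list. A *common coordinate* of a transversal is one in which all its vectors equal 1. The following lemma is a form of the gap construction of [KLM19]. We include the derivation for completeness.

**Lemma 7.2.** *Assume SETH. For every $K\ge3$ there is a constant $\beta>0$, with $1/\beta$ integral, for which the following holds. Given $K$ lists of $N$ vectors in $\{0,1\}^d$, where $d=O_K(\log N)$, no $O(N^{K-2})$-time algorithm distinguishes between these cases:*

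- *(yes) some transversal has no common coordinate;*
- *(no) every transversal has at least $\beta d$ common coordinates.*

*Proof.* We use two known results.

1. Under SETH, there is a constant $a=a(K)$ such that, in dimension $a\log_2N$, the existence of a transversal without common coordinates cannot be decided in time $O(N^{K-1/2})$. This is the standard $K$-orthogonal-vectors bound [Wil05, IPZ01].
2. There are constants $b$ and $q_0$, depending only on $K$, with the following property [KLM19, Theorem 3.5 of the arXiv version]. For every prime $q>q_0$ and every $\ell$, there are polynomial-time encodable codes $\mathcal A,\mathcal B$ over $\mathbb F=\mathbb F_{q^2}$ of a common length $\ell'\le b\ell$. Every word in $\mathbb F^\ell$ is a prefix of a codeword of $\mathcal A$, and $\mathcal B$ has relative distance at least $1/2$. Applying a polynomial of degree at most $K$ coordinatewise to codewords of $\mathcal A$ gives a codeword of $\mathcal B$.

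Choose a prime $q>q_0$ with $2ab\log_2q\le q-1$. Take an instance from the first result. After padding with zeros, split each vector into $q-1$ blocks of length $\ell=\lceil a\log_2N/(q-1)\rceil$. Extend each block to a codeword of $\mathcal A$.

For a transversal, multiply its $K$ codewords in each block and sum over the blocks. This gives a word $W\in\mathcal B$. Each of its first $\ell$ symbols counts at most $q-1$ common coordinates. Hence these symbols all vanish exactly when the transversal has no common coordinate.

Enumerate the words $W'\in\mathcal B$ whose first $\ell$ symbols vanish. There are at most $q^{2b\ell}=O(N)$ of them. For each $W'$, build a new instance whose coordinates are the pairs $(t,z)$ with $t\in[\ell']$ and $z\in\mathbb F^{K\times(q-1)}$. A vector from list $u$ has a 1 at $(t,z)$ exactly when both of the following hold:

- row $u$ of $z$ lists the symbols of its encoded blocks at position $t$;
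- $\sum_v\prod_{u'}z_{u'v}\ne W'_t$.

The number of common coordinates of a transversal is now the Hamming distance between its word $W$ and $W'$. If the original instance has a solution, one of the new instances is a yes-instance. Otherwise, all are no-instances with $\beta=\frac12q^{-2K(q-1)}$. An $O(N^{K-2})$-time distinguisher would thus contradict the first result. ∎

*Proof of Theorem 7.1.* Take an instance from Lemma 7.2, and set
$$r=6K/\beta,\qquad\varepsilon=1/r,\qquad T=rd(K-1).$$
Create a machine for every vector and for every coordinate. Create the following jobs.

- Each list has a *selector*, of size $T$ on the machines of that list's vectors.
- For each vector $v$ and each coordinate in which $v$ equals 1, there are $r$ small jobs. They have size $K-1$ on the machine of $v$, and size $d$ on the machine of that coordinate.

All other processing times are $2T$.

In the yes case, put the selectors on a transversal without common coordinates. Send the small jobs of the selected vectors to their coordinate machines, and keep all other small jobs on their vector machines. Every load is at most $T$, so $\mathrm{OPT}=T$. Since $\varepsilon T=d(K-1)$, only the $K$ selectors use heavy pairs.

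In the no case, suppose that a schedule has makespan at most $(1+2\varepsilon)T$. Its selectors define a transversal. Each selected machine holds at most $2\varepsilon T/(K-1)=2d$ small jobs, for a total of at most $2Kd$.

For each common coordinate, the selected vectors have $Kr$ small jobs, and the coordinate machine holds at most $(r+2)(K-1)$ of them. Thus at least $r-2K\ge2r/3$ remain on selected machines. Summing over the common coordinates gives at least $\beta d\cdot2r/3=4Kd$ such jobs, a contradiction.

The assumed algorithm, stopped at its time bound, therefore distinguishes the two cases. For fixed $K$, the value $\varepsilon$ is constant, $m=O(N)$, and the encoding length is $O(N^3)$. If $c$ is the degree of the polynomial factor, the running time is $O(N^{(1-\eta)K+3c})$. Choosing $K\ge\max\{3,(3c+2)/\eta\}$ contradicts Lemma 7.2. ∎

### 7.2 The cost of deletions

**Theorem 7.3 (Optimality in $D$).** *Assume ETH, and fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1/72$. No algorithm achieves makespan $(1+\delta)\mathrm{OPT}+\Delta_{0,D}$ in time $2^{o(D)}\mathrm{poly}$.*

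*Proof.* Consider formulas with $N$ variables, at most three literals per clause, and at most two occurrences of each literal. Under ETH, their satisfiability cannot be decided in time $2^{o(N)}$. This follows from sparsification [IPZ01] and the usual replacement of each variable by a cycle of equivalent copies.

As in standard reductions for makespan, a large job will block the machine of a false literal. We replicate the machines so that its alternative assignment is short. Let $r=\lceil1/\varepsilon\rceil$. Create $r$ machines for each literal and one *hub* machine for each variable. Create the following jobs.

- Each literal machine has a *blocker*, of size $3r$ there and size 3 on the hub of its variable.
- For each variable $x$, each pair of a machine of $x$ and a machine of $\bar x$ has a unit job that may use either machine.
- Each clause has $r^2$ unit jobs that may use any machine of its literals.

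All other processing times are $6r$. The prediction puts every blocker on its literal machine and specifies nothing else. Set $D=rN$. Note that $\mathrm{OPT}\ge3r$, since otherwise all $2r$ blockers of a variable would have to share its hub.

Suppose that the formula is satisfiable. Move the blockers of the true literals to their hubs. Put each pair job on its machine of the true literal, and spread each clause's jobs evenly over the machines of one true literal. All loads are at most $3r$. Deleting the $D$ predictions for the moved blockers leaves exactly the heavy pairs of this optimal schedule. Hence $\Delta_{0,D}=\varepsilon\mathrm{OPT}$. The algorithm must therefore return makespan at most $(3+s)r$, where $s=3(\varepsilon+\delta)<1/24$.

Conversely, consider any schedule of makespan at most $(3+s)r$. For a variable, let $a\ge b$ be the numbers of blocked machines of its two literals. The hub holds at most $r+sr/3$ blockers, so $a+b\ge r-sr/3$. A blocked machine has room for at most $sr$ unit jobs. The pair jobs between blocked machines thus give
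$$ab\le sr(a+b)\le2sra.$$
It follows that $b\le2sr$ and $a\ge r-7sr/3$.

Declare the literal with $a$ blocked machines false. Its machines hold at most $r(3+s)r-3ra\le8sr^2$ unit jobs. A clause with only false literals would have room for at most $24sr^2<r^2$ jobs, which is impossible. So the formula is satisfiable. As $D=O(N)$, the algorithm would decide satisfiability in time $2^{o(N)}$. ∎

## 8 Conclusion

The two ways of correcting a prediction have different costs. Deleting a wrong assignment costs a constant factor in running time at any fixed accuracy. Inserting missed assignments costs a factor $\min\{m,n\}$ for each machine that receives them. ETH and SETH show that these costs are necessary, while recovering only half of the false-negative error allows a much smaller exponent.

**Limitations.** Our deletion guarantee loses an additive $\delta\,\mathrm{OPT}$. Moving a wrongly predicted job to another heavy pair requires an insertion, and so uses the machine budget. In Theorem 6.1, the function $f$ is doubly exponential, and we do not know whether the coefficient $1/2$ is optimal. In Theorem 7.1, $\varepsilon$ depends on $K$, so the exact exponent for a fixed $\varepsilon$ and growing $K$ remains open.

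## References

- [APV26] Y. Azar, D. Panigrahi, O. Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
- [ARW17] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.
- [BBG00] A. Becker, R. Bar-Yehuda, D. Geiger. Randomized algorithms for the loop cutset problem. *JAIR* 12, 2000.
- [BBM26] K. Baba, E. Bampis, G. Mitropoulos. Learning-augmented approximation for unrelated-machines makespan scheduling. arXiv:2606.13133, 2026.
- [BEF+26] E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.
- [BW12] V. Bonifaci, A. Wiese. Scheduling unrelated machines of few different types. arXiv:1205.0974, 2012.
- [CFJ04] B. Chor, M. Fellows, D. Juedes. Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps. WG, 2004.
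- [FNW78] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
- [KLM19] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *JACM* 66, 2019. arXiv:1711.11029.
- [LST90] J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.
- [Mor15] Y. Mordechai. Optimization and reoptimization in scheduling problems. arXiv:1509.01630, 2015.
- [NVZ25] S. Nematollahi, A. Vladu, J. Zhao. Fixed-parameter tractable submodular maximization over a matroid. arXiv:2509.01591, 2025.
- [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.
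- [SST26] B. Schieber, H. Shachnai, T. Tamir. Trusted advice for scheduling on unrelated machines. arXiv:2611.29883, 2026.
- [ST93] D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.
- [Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.
- [Xef26] M. Xefteris. From estimates to schedules: learning-augmented restricted assignment. arXiv:2606.08377, 2026.
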